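\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent\hspace{1em}{\itshape Proof:}\ }{\hspace*{\fill}~$\blacksquare$\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\xip}{\xi^{\perp}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\vh}{\hat v}
\newcommand{\wh}{\hat\omega}
\newcommand{\thh}{\hat\theta}
\newcommand{\vvh}{\hat{\mathbf v}}
\newcommand{\avh}{\hat{\mathbf a}}
\newcommand{\ee}{\mathrm{e}}

\title{A Short Convergence Proof for Delay-Tolerant Formation Tracking via a Normalized Cross Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
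Reference-shift coupling lets unicycle-type automated guided vehicles (AGVs) keep a formation over delayed links. For
references with bounded speed, acceleration and turn rate, whose speed stays away from zero, and for sufficiently fast
filters that start at rest, Bi proved that the tracking errors converge for every bounded delay on directed, switching
graphs, exponentially on bounded sets and with prefactors that do not depend on the delay. This paper gives a shorter,
self-contained proof under the same assumptions. For the vehicles, a cross term is divided by the error energy. The
quotient lies between $-1$ and $1$, and one integration of its derivative yields exponential decay. For the network,
variation of constants yields one linear inequality in a weighted supremum norm. No Lyapunov function has to be tuned,
and neither Barbalat's lemma nor Halanay's inequality is used. Bi's explicit rates and constants are recovered, as is
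asymptotic convergence for unbounded delays when old samples are eventually replaced.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

AGVs that coordinate their motion by radio act on outdated information about each other. In the
\emph{reference-shift coupling} of Bi \cite{bi2026}, this information only displaces the trajectory that a vehicle is
asked to follow, and a classical law \cite{samson1993,deluca2001} tracks the displaced trajectory. The main result of
\cite{bi2026}, Theorems~1 and~2 there, states that for references that never stop, tracking survives every bounded
delay: the errors decay exponentially, and the delay bound affects only the rate.

The proof in \cite{bi2026}, the only one we know of, has two parts. For the \emph{vehicles}, convergence is first
derived from Barbalat-type arguments. A rate is then obtained from a strict Lyapunov function in the manner of
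\cite{malisoff2009}; see \cite{xu2024} for a related construction for teams of unicycles. This function has a free
length scale and a weight that is tuned against six estimates. For the \emph{network}, three separate arguments by
contradiction give boundedness, convergence and a Halanay inequality \cite{halanay1966} with an input; the last is then
applied on $[t/2,t]$. Other tools for such delayed networks are available: decay rates of positive systems are derived
in \cite{feyz2014}, trajectory-based contraction estimates in \cite{mazenc2015}, and short small-gain proofs of
delay-independent stability in \cite{briat2017}.

This paper replaces each part by a direct calculation. Under the assumptions of \cite{bi2026}, which are recalled in
Sections~\ref{sec:prob} and~\ref{sec:ctrl}, it contributes the following:
\begin{enumerate}
\item One completed square and one integration show that the local errors decay exponentially after an explicit
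waiting time. The argument has no free parameter (Lemma~\ref{lem:veh}).
\item One gain estimate for the network gives both the uniform and the exponential bounds, without an argument by
contradiction (Lemma~\ref{lem:net}).
\item The two theorems of \cite{bi2026} then follow in a few lines, in sharper form (Theorems~\ref{thm:conv}
and~\ref{thm:exp}) and with the original constants (Corollary~\ref{cor:bi}).
\end{enumerate}
The controller, the cascade decomposition and Lemma~\ref{lem:wp}, which we prove again, are due to \cite{bi2026}. The
cross term is the standard one \cite{malisoff2009}, also used in \cite{bi2026}. Dividing it by the energy resembles
Pr\"ufer's separation of phase and amplitude \cite{pruefer1926}. Exponential weighting is a classical device of
input--output theory \cite{desoer1975}, and Lemma~\ref{lem:net} is a small-gain argument in the spirit of
\cite{briat2017}. No result of these works is assumed; two routine verifications are carried out in the Appendix.

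\emph{Notation:} We keep the symbols of \cite{bi2026}. Thus $\xi(\theta)=(\cos\theta,\sin\theta)^{\top}$,
$\xip(\theta)=\xi(\theta+\pi/2)$, $\sinc\theta=\int_0^1\cos(r\theta)\,\mathrm dr$ and $(x)_+=\max\{x,0\}$. Norms of
vectors are Euclidean, $\min\{1,c/0\}=1$ for $c>0$, and differential relations hold almost everywhere.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROBLEM FORMULATION}\label{sec:prob}

Each of $N$ vehicles is a unicycle
\begin{equation}\label{eq:model}
\dot p_i=v_i\,\xi(\theta_i),\qquad\dot\theta_i=\omega_i,
\end{equation}
with $p_i\in\R^2$ and inputs $v_i,\omega_i$. Its reference $(p_{ri},\theta_{ri})$ solves \eqref{eq:model} for inputs
$v_{ri},\omega_{ri}$, and $e_i=p_{ri}-p_i$ is its tracking error. The formation errors are the differences $e_i-e_j$.
Vehicle $j$ transmits a signal $\sigma_j$. The latest sample available to vehicle $i$ is $\sigma_j(t-\tau_{ij}(t))$,
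and it is given the weight $a_{ij}(t)\ge0$. We write $d_i=\sum_ja_{ij}$.

\begin{assumption}\label{A1}
The references satisfy $0<v_{\min}\le v_{ri}\le v_{\max}$, $|\dot v_{ri}|\le a_{\max}$ and
$|\omega_{ri}|\le\omega_{\max}$, with piecewise continuous $\dot v_{ri}$ and $\omega_{ri}$.
\end{assumption}
\begin{assumption}\label{A2}
Each $a_{ij}$ is a right-continuous step function with finitely many jumps in bounded time, which vanishes before the
first arrival on its link. Moreover, $d_i\le d$.
\end{assumption}
\begin{assumption}\label{A3}
The time stamp $t-\tau_{ij}(t)\in[0,t]$ is nondecreasing and changes only at packet arrivals, of which there are
finitely many in bounded time.
\end{assumption}
\begin{assumption}\label{A4}
(a) On each link, $a_{ij}(t)\to0$ or $t-\tau_{ij}(t)\to\infty$; or (b) for some $h\in[0,\infty)$, $a_{ij}(t)>0$
implies $\tau_{ij}(t)\le h$.
\end{assumption}

The graph may be directed and disconnected. We have to show that $e_i$ and $\theta_{ri}-\theta_i$ tend to zero in case
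(a), and that they do so exponentially in case (b).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONTROLLER DESIGN}\label{sec:ctrl}

We recall the design of \cite{bi2026}. The filter states $z_i,w_i\in\R^2$ define the shifted reference
$\hat p_i=p_{ri}-z_i$, the local error $\eps_i=\hat p_i-p_i$, and the signals $\zeta_i=z_i+w_i/\gamma$ and
$\sigma_i=\zeta_i+\eps_i$. In particular, $e_i=z_i+\eps_i$. With $\phi(\eps)=\eps\min\{1,\bar e/|\eps|\}$, they evolve by
\begin{equation}\label{eq:filter}
\begin{aligned}
g_i&=-\lambda\zeta_i-\Lambda\sum_ja_{ij}\bigl[\zeta_i+\phi(\eps_i)-\sigma_j(t-\tau_{ij})\bigr],\\
u_i&=\chi_ig_i,\qquad\chi_i=\min\{1,\rho v_{ri}/|g_i|\},\\
\dot w_i&=\gamma(u_i-w_i),\qquad\dot z_i=w_i .
\end{aligned}
\end{equation}
The first two derivatives of $\hat p_i$ are
\begin{equation}\label{eq:shifted}
\begin{aligned}
\vvh_i&=v_{ri}\xi(\theta_{ri})-w_i=:\vh_i\,\xi(\thh_i),\\
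\avh_i&=\dot v_{ri}\xi(\theta_{ri})+v_{ri}\omega_{ri}\xip(\theta_{ri})-\gamma(u_i-w_i),
\end{aligned}
\end{equation}
where $\vh_i=|\vvh_i|$ and $\thh_i$ is continuous with $\thh_i(0)=\theta_{ri}(0)$. The derivative of $\thh_i$ is
$\wh_i=\xip(\thh_i)^{\top}\avh_i/\vh_i$. In terms of $\mu_i=\xi(\theta_i)^{\top}\eps_i$,
$\nu_i=\xip(\theta_i)^{\top}\eps_i$ and $\vt_i=\thh_i-\theta_i$, the inputs are
\begin{equation}\label{eq:law}
\begin{aligned}
v_i&=\vh_i\cos\vt_i+k_i\mu_i,\qquad k_i=2\psi\sqrt{\wh_i^2+b\vh_i^2},\\
\omega_i&=\wh_i+k_i\vt_i+b\vh_i\sinc(\vt_i)\nu_i .
\end{aligned}
\end{equation}

\begin{assumption}\label{A5}
The gains satisfy $\lambda,\psi,b,\bar e>0$, $\Lambda\ge0$, $\rho\in(0,1)$ and
$\gamma>\rho a_{\max}/((1-\rho)v_{\min})$.
\end{assumption}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{STABILITY ANALYSIS}\label{sec:ana}

The \emph{standing hypotheses} are Assumptions \ref{A1}--\ref{A3} and~\ref{A5} together with $z_i(0)=w_i(0)=0$. The
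initial poses are arbitrary. As in \cite{bi2026}, let
\begin{gather*}
W_i=\tfrac12|\eps_i|^2+\vt_i^2/(2b),\qquad E_0=\max_j\sqrt{2W_j(0)},\\
\vh_{\min}=(1-\rho)v_{\min}-\rho a_{\max}/\gamma>0,\qquad\bar\kappa=\bar A/\vh_{\min}^2,\\
\bar A=\sqrt{a_{\max}^2+v_{\max}^2\omega_{\max}^2}+\rho(2\gamma v_{\max}+a_{\max}).
\end{gather*}

\subsection{Feasibility and Decay of the Local Errors}

We omit the vehicle index where only one vehicle is involved. As long as $\vh>0$, \eqref{eq:model} and \eqref{eq:law}
give
\begin{equation}\label{eq:loop}
\begin{gathered}
\dot\mu=\omega\nu-k\mu,\qquad\dot\nu=-\omega\mu+\vh\sin\vt,\\
\dot\vt=\wh-\omega=-k\vt-b\vh\sinc(\vt)\nu,
\end{gathered}
\end{equation}
and therefore the classical identity
\begin{equation}\label{eq:W}
\dot W=-k\mu^2-(k/b)\vt^2\le0 .
\end{equation}

\begin{lemma}\label{lem:wp}
Under the standing hypotheses, the closed loop has a unique solution on $[0,\infty)$. It satisfies
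$\vh_i\ge\vh_{\min}$, $|\wh_i|\le\bar\kappa\vh_i$ and $|\thh_i-\theta_{ri}|\le\pi|w_i|/(2v_{\min})$.
\end{lemma}

This is a direct consequence of $|u_i|\le\rho v_{ri}$ and \eqref{eq:W}; the details are in the Appendix. For the main
step, put
\begin{gather*}
\bar n=2\psi\sqrt{1+\bar\kappa^2/b},\qquad\Gamma=1+\bar n+\frac{3}{4\psi},\\
\eta_0=\frac{\sqrt b\,\vh_{\min}}{2\Gamma},\qquad t_0=\frac{2+bE_0^2/(4\psi)}{\sqrt b\,\vh_{\min}} .
\end{gather*}

\begin{lemma}\label{lem:veh}
Under the standing hypotheses, $\sqrt{2W_i(t)}\le E_0\,\ee^{-\eta_0(t-t_0)_+}$ for all $i$ and $t\ge0$.
\end{lemma}

\begin{pf}
Let a prime denote the derivative with respect to the scaled arc length $s=\sqrt b\int_0^t\vh$. Set $x=\sqrt b\,\mu$,
$y=\sqrt b\,\nu$, $c=\wh/(\sqrt b\,\vh)$ and $n=2\psi\sqrt{1+c^2}$, so that $2\psi\le n\le\bar n$ by
Lemma~\ref{lem:wp}. With $D=x^2+\vt^2$ and $V=D+y^2=2bW$, \eqref{eq:loop} and \eqref{eq:W} become
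\begin{gather*}
y'=\sin\vt-cx+\vt'x,\qquad\vt'=-n\vt-y\sinc\vt,\\
V'=-2nD .
\end{gather*}
We differentiate $y\vt$, use $2\vt'x\vt\le(\vt')^2+x^2\vt^2$ and complete the square:
\begin{align*}
2(y\vt)'&=2\vt(\sin\vt-cx)+2\vt'x\vt+2\vt'y\\
&\le2\vt(\sin\vt-cx)+x^2\vt^2+(\vt'+y)^2-y^2 .
\end{align*}
By the Cauchy--Schwarz inequality, the first term is at most $2\sqrt{1+c^2}\,D=nD/\psi$. Since
$0\le1-\sinc\vt\le|\vt|/2$, the third is at most $(n+|y|/2)^2\vt^2\le(2n^2+y^2)\vt^2$. With $y^2=V-D$ and
$D=-V'/(2n)$, it follows that
\begin{align*}
2(y\vt)'&\le-V+\bigl(1+n/\psi+2n^2+V\bigr)D\\
&\le-V-\Bigl(\bar n+\frac{3+V}{4\psi}\Bigr)V' .
\end{align*}
We may assume that $V(s)>0$, and then $V>0$ on $[0,s]$ by monotonicity. The quotient $\Phi=2y\vt/V$ lies in $[-1,1]$,
and
\[
\Phi'=\frac{2(y\vt)'}{V}-\Phi\frac{V'}{V}\le-1-\Gamma\frac{V'}{V}-\frac{V'}{4\psi}.
\]
Integration over $[0,s]$ gives
\[
s\le2+\Gamma\ln\frac{V(0)}{V(s)}+\frac{V(0)}{4\psi}.
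\]
As $s\ge\sqrt b\,\vh_{\min}t$ and $V(0)\le bE_0^2$, this implies $W(t)\le W(0)\ee^{-2\eta_0(t-t_0)}$. For $t\le t_0$,
use \eqref{eq:W}.
\end{pf}

\subsection{Delay-Independent Convergence}

Since $\dot\zeta_i=u_i$, \eqref{eq:filter} can be written as three first-order lags with zero initial states:
\begin{equation}\label{eq:net}
\begin{aligned}
\dot\zeta_i&=\chi_ig_i=\chi_i\bigl[f_i-(\lambda+\Lambda d_i)\zeta_i\bigr],\\
\dot z_i&=\gamma(\zeta_i-z_i),\qquad\dot w_i=\gamma(\chi_ig_i-w_i),
\end{aligned}
\end{equation}
where $f_i=\Lambda\sum_ja_{ij}[(\zeta_j+\eps_j)(t-\tau_{ij})-\phi(\eps_i)]$.

For any lag $\dot X=q-\beta X$ with a locally bounded scalar $\beta(t)>0$, variation of constants and
$\int_{t_1}^t\beta(r)\ee^{-\int_r^t\beta}\,\mathrm dr\le1$ give
\[
|X(t)|\le\ee^{-\int_{t_1}^t\beta}\,|X(t_1)|+\sup_{[t_1,t]}|q|/\beta .
\]
We use this in two ways. Letting $t\to\infty$ and then $t_1\to\infty$,
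\begin{equation}\label{eq:lim}
\limsup_{t\to\infty}|X|\le\limsup_{t\to\infty}|q|/\beta\quad\text{if }\inf\beta>0 .
\end{equation}
Next, fix $\eta\ge0$ and $T<\infty$, and let $\|X\|=\sup_{[0,T]}\ee^{\eta t}|X(t)|$. For a signal of the whole team,
the supremum also runs over $i$. The product $\ee^{\eta t}X$ is a lag with coefficient $\beta-\eta$, so
\begin{equation}\label{eq:gain}
\|X\|\le\|q/(\beta-\eta)\|\quad\text{if }X(0)=0\text{ and }\beta>\eta .
\end{equation}

Let $\bar g=4\Lambda d(1+\Lambda d/\lambda)E_0$ and $\chi_0=\min\{1,\rho v_{\min}/\bar g\}$, and define
\begin{equation}\label{eq:delta}
\begin{gathered}
\delta=\delta(\eta)=\eta/\chi_0+\Lambda d(\ee^{\eta h}-1),\\
R=\frac{2\Lambda d+\delta}{\lambda-\delta},\qquad Q=\frac{\gamma R}{\gamma-\eta}.
\end{gathered}
\end{equation}
For $\eta=0$ we read $\ee^{\eta h}=1$, whether or not the delays are bounded; then $\delta=0$ and
$Q=R=2\Lambda d/\lambda$.

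\begin{lemma}\label{lem:net}
Let the standing hypotheses hold. Suppose either that $\eta=0$, or that Assumption~\ref{A4}(b) holds, all
$\chi_i\ge\chi_0$, $0<\eta<\gamma$ and $\delta<\lambda$. Then
\begin{align*}
\|\zeta\|&\le R\|\eps\|,&\|g\|&\le2(\lambda+\Lambda d)R\|\eps\|,\\
\|z\|&\le Q\|\eps\|,&\|w\|&\le2(\lambda+\Lambda d)Q\|\eps\| .
\end{align*}
\end{lemma}

\begin{pf}
Both $Z=\|\zeta\|$ and $E=\|\eps\|$ are finite, since $T$ is. All time stamps lie in $[0,t]$, so on $[0,T]$
\[
\ee^{\eta t}|f_i(t)|\le\Lambda d_i(t)F,\qquad F:=\ee^{\eta h}(Z+E)+E .
\]
As $\eta/\chi_i\le\eta/\chi_0<\lambda$, \eqref{eq:gain} applies to $\zeta_i$ and gives
\[
Z\le\sup_{i,t}\frac{\Lambda d_iF}{\lambda+\Lambda d_i-\eta/\chi_i}
\le\frac{\Lambda dF}{\lambda+\Lambda d-\eta/\chi_0}.
\]
Collecting the terms in $Z$, we find
\[
(\lambda-\delta)Z\le\Lambda d(1+\ee^{\eta h})E\le(2\Lambda d+\delta)E,
\]
that is, $Z\le RE$. Consequently
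$\Lambda dF\le(\Lambda d+\delta)Z+(\lambda-\delta)RE\le(\lambda+\Lambda d)RE$, and
$\|g\|\le(\lambda+\Lambda d)Z+\Lambda dF$ gives the second bound. The other two follow from \eqref{eq:gain} with
$\beta=\gamma$.
\end{pf}

\begin{theorem}\label{thm:conv}
Under the standing hypotheses:
\begin{enumerate}
\item[(i)] every $W_i$ obeys \eqref{eq:W};
\item[(ii)] whatever the delays, $|\eps_i|\le E_0$, $|\zeta_i|\le(2\Lambda d/\lambda)E_0$,
$|e_i|\le(1+2\Lambda d/\lambda)E_0$ and $\chi_i\ge\chi_0$ on $[0,\infty)$;
\item[(iii)] if Assumption~\ref{A4}(a) holds, then $e_i$, $e_i-e_j$ and $\theta_{ri}-\theta_i$ tend to zero for all
$i,j$.
\end{enumerate}
\end{theorem}

\begin{pf}
Part (i) was shown above and gives $|\eps_i|\le E_0$. Lemma~\ref{lem:net} with $\eta=0$ and arbitrary $T$ then gives
$|\zeta_i|,|z_i|\le(2\Lambda d/\lambda)E_0$ and $|g_i|\le\bar g$, which proves (ii).

For (iii), let $m=\max_i\limsup_{t\to\infty}|\zeta_i|<\infty$. By Lemma~\ref{lem:veh}, $\eps_i,\vt_i\to0$. A link with
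$a_{ij}\to0$ contributes $o(1)$ to $f_i$, and on the other links the time stamps tend to infinity. Thus
$|f_i|\le\Lambda d_im+o(1)$. As $\chi_i\ge\chi_0$, \eqref{eq:lim} gives $m\le m\Lambda d/(\lambda+\Lambda d)$, so $m=0$
and $g_i\to0$. By \eqref{eq:lim} again, $z_i,w_i\to0$. The claim follows from
\begin{equation}\label{eq:out}
|e_i|\le|\eps_i|+|z_i|,\qquad|\theta_{ri}-\theta_i|\le|\vt_i|+\frac{\pi|w_i|}{2v_{\min}},
\end{equation}
where the second inequality uses Lemma~\ref{lem:wp}.
\end{pf}

This is \cite[Thm.~1]{bi2026}, except that the bound on $|e_i|$ there is larger by $\bar g/\gamma$.

\subsection{Exponential Convergence}

The function $\delta$ in \eqref{eq:delta} is convex and increases from $\delta(0)=0$ to infinity. Let $\eta_2>0$ be the
solution of $\delta(\eta_2)=\lambda/2$; it is the rate with the same name in \cite{bi2026}.

\begin{theorem}\label{thm:exp}
Let the standing hypotheses and Assumption~\ref{A4}(b) hold, and let $0<\eta\le\min\{\eta_0,\eta_2,\gamma/2\}$. Then
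$Q\le2(1+4\Lambda d/\lambda)$ and, for all $i$ and $t\ge0$,
\begin{align*}
|\eps_i|&\le E_0\,\ee^{-\eta_0(t-t_0)_+},\\
|e_i|&\le(1+Q)E_0\,\ee^{-\eta(t-t_0)},\\
|\theta_{ri}-\theta_i|&\le\Bigl(\sqrt b+\frac{\pi(\lambda+\Lambda d)Q}{v_{\min}}\Bigr)E_0\,\ee^{-\eta(t-t_0)} .
\end{align*}
\end{theorem}

\begin{pf}
The bound on $Q$ follows from $\delta\le\lambda/2$ and $\eta\le\gamma/2$. Lemma~\ref{lem:veh} gives the first estimate
and, for every $T$, $\|\eps\|\le E_0\ee^{\eta t_0}$ and $\|\vt\|\le\sqrt b\,E_0\ee^{\eta t_0}$. By
Theorem~\ref{thm:conv}(ii), Lemma~\ref{lem:net} applies. Insert its bounds on $z$ and $w$ into \eqref{eq:out}.
\end{pf}

Since $\ee^{\eta t_0}\le\ee^{\eta_0t_0}$, all prefactors are bounded independently of $h$.

\subsection{The Original Constants for Comparison}

The constants of \cite[Thm.~2]{bi2026} depend on a length $\ell>0$. With $L=\ell\sqrt b$ and
$c_\alpha=\frac13+\frac1{2\sqrt2}$, the weight $\alpha_\ell$ defined there equals $A/\sqrt b$, where
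\[
\frac1A=\max\Bigl\{\frac{1+L/\sqrt2}{2\psi L},\ \bar n+\sqrt2L+\frac{1+L/2+c_\alpha L^2}{\psi}\Bigr\}.
\]
The remaining constants are $c_1=1-\frac34A$, $c_2=1+\frac54A$ and
\begin{gather*}
\eta_1=A\sqrt b\,\vh_{\min}/(2c_2),\qquad\eta^*=\tfrac12\min\{\eta_1,\eta_2,\gamma\},\\
C_1=\sqrt{c_2/c_1}\,\ee^{E_0^2/(4\ell^2)},\qquad C_2=(1+4\Lambda d/\lambda)C_1,\\
C_3=(\tfrac54\lambda+2\Lambda d)C_2+(2\Lambda d+\tfrac12\lambda)C_1,\\
K=C_1+C_2+2C_3/\gamma,\qquad K'=\sqrt b\,C_1+\pi C_3/v_{\min}.
\end{gather*}

\begin{corollary}\label{cor:bi}
Let the standing hypotheses and Assumption~\ref{A4}(b) hold. For every $\ell>0$, all $i$ and all $t\ge0$,
$|\eps_i|\le C_1E_0\ee^{-\eta_1t}$, $|e_i|\le KE_0\ee^{-\eta^*t}$ and
$|\theta_{ri}-\theta_i|\le K'E_0\ee^{-\eta^*t}$.
\end{corollary}

This is exactly \cite[Thm.~2]{bi2026}. Its proof in the Appendix only compares constants and shows, in particular, that
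$\eta_0>\eta_1$ for every $\ell$.

\begin{remark}
Like their counterparts in \cite{bi2026}, $t_0$ and $\eta_2$ depend on $E_0$, so the exponential estimates are uniform
on bounded sets of initial errors. The further results of \cite{bi2026}, on perturbations, on the attenuation of
disagreement and on direct coupling, are not part of the two theorems and are not treated here.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS}

Under the assumptions of \cite{bi2026}, the convergence of reference-shift coupling rests on two elementary facts.
First, a bounded quotient would fall at unit rate along the reference if the vehicle dissipated no energy, so the
distance traveled forces the energy to decay. Second, the filter is made of first-order lags, and its delayed loop has a
gain below one, also after a small exponential weighting. These facts give both convergence theorems of \cite{bi2026}
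with their explicit constants.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:wp}}

Consider the open set of times and states where $|w_i|<v_{ri}$ for all $i$. There, $\vvh_i$ makes an acute angle with
$\xi(\theta_{ri})$, so $|\thh_i-\theta_{ri}|<\pi/2$, and $\vh_i>0$ and $\thh_i$ are smooth functions of
$(w_i,v_{ri},\theta_{ri})$. From one arrival to the next, the held samples are fixed vectors. The closed loop is then an
ordinary differential equation, piecewise continuous in $t$ and locally Lipschitz in the state, and proceeding from
arrival to arrival gives a unique maximal solution. Along it, $|u_i(t-r)|\le\rho(v_{ri}(t)+a_{\max}r)$ for
$r\in[0,t]$, so
\begin{align*}
|w_i(t)|&\le\int_0^t\gamma\ee^{-\gamma r}|u_i(t-r)|\,\mathrm dr\\
&\le\rho\bigl(v_{ri}(t)+a_{\max}/\gamma\bigr)\le v_{ri}(t)-\vh_{\min}.
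\end{align*}
Hence $z_i$ grows at most linearly, and \eqref{eq:W} bounds $\eps_i$ and $\vt_i$. On bounded time intervals, the
solution thus remains in a compact part of the open set, and it is global.

By \eqref{eq:shifted}, the bound on $w_i$ gives $\vh_i\ge\vh_{\min}$ and $|\avh_i|\le\bar A$, whence
$|\wh_i|\le\bar A/\vh_i\le\bar\kappa\vh_i$. Finally, $\xip(\thh_i)^{\top}\vvh_i=0$ gives
$v_{ri}|\sin(\thh_i-\theta_{ri})|\le|w_i|$, and $|\theta|\le\frac\pi2|\sin\theta|$ for $|\theta|\le\pi/2$.
\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:bi}}

\emph{Local errors:} The second entry of the maximum that defines $1/A$ shows that $1/A>\bar n+1/\psi>1$ and, as
$c_\alpha>\frac12$, that $A\le2\psi/(b\ell^2)$. Hence $c_1>0$ and $c_2/A=1/A+\frac54>\Gamma$, which means
$\eta_1<\eta_0$. Moreover, $A/c_2=\frac12(1-c_1/c_2)\le\frac12\ln(c_2/c_1)$, so
\[
\eta_1t_0=\frac A{c_2}+\frac{AbE_0^2}{8\psi c_2}\le\frac12\ln\frac{c_2}{c_1}+\frac{E_0^2}{4\ell^2}=\ln C_1 .
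\]
Therefore $|\eps_i|\le E_0\ee^{-\eta_1(t-t_0)_+}\le C_1E_0\ee^{-\eta_1t}$.

\emph{Tracking errors:} Apply Theorem~\ref{thm:exp} with $\eta=\eta^*$, for which $\ee^{\eta^*t_0}\le C_1$. By
convexity, $\eta^*\le\delta(\eta^*)\le\lambda/4$. Thus $R\le\frac13(1+8\Lambda d/\lambda)$ and $RC_1\le\frac23C_2$. From
$\eta^*\le\gamma/2$ we get $Q\le(1+2\eta^*/\gamma)R\le2R$. Since $C_3=(\frac74\lambda+2\Lambda d)C_2$,
\begin{gather*}
QC_1\le(1+2\lambda/\gamma)C_2\le C_2+2C_3/\gamma,\\
(\lambda+\Lambda d)QC_1\le\tfrac43(\lambda+\Lambda d)C_2\le C_3 .
\end{gather*}
The factors of $E_0\ee^{-\eta^*t}$ in Theorem~\ref{thm:exp} are therefore at most $K$ and $K'$.
\hfill$\blacksquare$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
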